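\documentclass[10pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\usepackage[left=2.7cm,right=2.7cm,top=3.1cm,bottom=3.1cm]{geometry}
\usepackage{float,algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\T}{^{\rm T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of Accelerated Policy Optimization\\ for the Linear-Quadratic Regulator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The linear-quadratic regulator with static output feedback (OLQR) is a nonconvex optimization problem over the set of stabilizing gains. Feng and Ni showed that its cost has a Lipschitz Hessian on sublevel sets, and that a Hessian-free method finds an $\epsilon$-stationary gain with a second-order guarantee in time $\mathcal{O}(\epsilon^{-7/4}\log(1/\epsilon))$. Their proof combines negative curvature descent, a penalty function, a proximal loop and restarted Nesterov acceleration, under assumptions on the trajectories of these subroutines.

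In this paper, we obtain the same guarantee and the same time bound from one linear recurrence, the Heavy-ball iteration without friction on a shifted quadratic model. If the recurrence leaves a small ball, it supplies a descent step. If it does not, a weighted average is nearly stationary, and a run with random input certifies the curvature. The proof uses Taylor's formula and elementary properties of Chebyshev polynomials. It invokes no convergence theorem and needs no assumption on trajectories. The accelerated linear rate for state feedback (SLQR) follows as a corollary.

\textbf{Keywords:} linear-quadratic regulator, accelerated optimization, second-order stationary point, Chebyshev polynomial
\end{abstract}

\section{Introduction}

Policy optimization treats the feedback gain $K$ of a control system as a decision variable and minimizes the closed-loop cost $f(K)$ by local search. For the OLQR problem, gradient descent reaches $\Vert\nabla f(K)\Vert_F\leq\epsilon$ in $\mathcal{O}(\epsilon^{-2})$ steps \cite{FP}. The main complexity theorem of Feng and Ni \cite[Theorem 9]{FN} lowers this to $\mathcal{O}(\epsilon^{-7/4}\log(1/\epsilon))$ gradients and Hessian-vector products, and also bounds the Hessian at the output from below by $-\mathcal{O}(\sqrt{\epsilon})I$. It rests on their Lipschitz Hessian estimate \cite[Theorem 3]{FN}.

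Two things make that proof long. The acceleration comes from several nested subroutines, each with its own convergence theory. In addition, $f$ has bounded derivatives only on sublevel sets, which are nonconvex and which momentum iterates may leave. We remove both difficulties by applying momentum only to a quadratic model at a fixed gain. The iteration is then explicitly solvable, and the gain itself moves only along segments on which the cost stays below its current value.

\subsection{Related Works}

\textbf{Policy optimization for LQR:}
Smoothness on sublevel sets, and the Polyak-{\L}ojasiewicz (PL) inequality for state feedback, are established for continuous-time systems in \cite{BMM,FP}. A Lipschitz Hessian estimate is given in \cite{Duan} for discrete time and in \cite{FN} for continuous time. We keep the idea, used in \cite{FN}, of comparing derivatives of the Lyapunov solution with the solution itself.

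\noindent\textbf{Second-order stationary points:}
The exponent $7/4$ is due to Agarwal et al.\ \cite{Agarwal} and Carmon et al.\ \cite{CDHS}, and \cite{FN} adapts the latter method. Perturbed accelerated gradient descent attains it with more logarithmic factors \cite{JNJ}. The method closest to ours is that of Curtis, Robinson, Royer and Wright \cite{CRRW}, which applies conjugate gradients to a shifted quadratic model, truncates at a trust-region boundary, and calls a separate eigenvalue oracle. We borrow the shift and the truncation. Testing curvature by a shifted linear system with a random right-hand side appears in \cite{ROW}, and testing it by the growth of Chebyshev polynomials appears in \cite{Neon}.

\noindent\textbf{Momentum and averaging:}
Li and Lin \cite{LL} restart a momentum method when it travels too far and return an average otherwise. This gives an elementary first-order bound, while their second-order extension follows \cite{JNJ} and costs a sixth power of the logarithm. Marumo and Takeda \cite{MT} use restarted Heavy-ball steps without friction, and Wang et al.\ \cite{Wang} average frictionless trajectories with triangular weights for convex problems. We use all three ideas. Recent step-size schedules \cite{HJ,LZZ} also reach the exponent $7/4$ for the gradient norm. Unlike our method, the methods in this paragraph need no Hessian-vector products, but their analyses must follow a nonlinear iteration.

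The contributions of this paper are the following.
\begin{enumerate}
\item We bound the second and third derivatives of $f$ by one scalar recursion, with no bound on $\Vert K\Vert$ (Theorem \ref{thm:hessian}).

\item We prove the guarantee and the time bound of \cite[Theorem 9]{FN}, in the same computational model and for the same range of $\epsilon$ (Theorem \ref{thm:main}). The algorithm is a simpler one than their A-OLQR. Assumptions 4 and 5 of \cite{FN}, which confine the subroutines and limit the number of restarts, are dropped, and the constant in the time bound is absolute.

The simplification lies in Lemma \ref{lem:rec}: one recurrence gives descent, a small residual and a curvature test, whether or not the model is convex. This lemma takes the place of the convergence theorems for Nesterov's method, conjugate gradients and the Lanczos method used in \cite{CDHS,CRRW,FN}, and of the penalty and proximal constructions in \cite{CDHS,FN}.

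\item For the SLQR problem, repeated calls of the same algorithm halve a bound on the gradient every $\mathcal{O}(\sqrt{\kappa})$ operations (Corollary \ref{cor:slqr}). This is the order obtained in \cite[Theorem 6]{FN} for a different iteration. We do not analyze the hybrid system of \cite[Section 4]{FN} or its discretization.
\end{enumerate}

\textit{Notation}. We write $\Vert\cdot\Vert$ for the spectral norm, $\lambda_1$ for the least eigenvalue of a symmetric matrix, and $\pm Z\preceq X$ for $-X\preceq Z\preceq X$. Gains in $\mathbb{R}^{m\times r}$ are identified with vectors in $\mathbb{R}^d$, $d=mr$, with inner product $\ip{\cdot}{\cdot}$ and norm $\Vert\cdot\Vert_F$. Thus $\nabla^2f(K)$ is a symmetric $d\times d$ matrix. The segment from $K$ to $K'$ is $[K,K']$. A logarithm inside $\mathcal{O}(\cdot)$ is understood to be at least $1$.

\section{Problem Formulation}

Let $A\in\mathbb{R}^{n\times n}$, $B\in\mathbb{R}^{n\times m}$ and $C\in\mathbb{R}^{r\times n}$. We apply the feedback $u=-Ky$ to the system
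\[
\dot x=Ax+Bu,\qquad y=Cx,\qquad \mathbb{E}\,x(0)x(0)\T=\Sigma .
\]
The SLQR problem is the case $C=I$, and the OLQR problem allows any $C$. Put
\[
A_K=A-BKC,\qquad W=Q+C\T K\T RKC,
\]
and let $\cS$ be the open set of gains for which $A_K$ is Hurwitz. For $K\in\cS$, the cost $\mathbb{E}\int_0^\infty(x\T Qx+u\T Ru)\,{\rm d}t$ equals
\[
f(K)={\rm Tr}(X\Sigma),\qquad X=\int_0^\infty e^{A_K\T t}We^{A_Kt}\,{\rm d}t,
\]
and $X$ is the unique solution of the Lyapunov equation
\begin{equation}\label{eq:lyap}
A_K\T X+XA_K+W=0 .
\end{equation}
By Cramer's rule, $X$ and $f$ are smooth on $\cS$. The following two assumptions are in force throughout. They correspond to Assumptions 1 and 3 of \cite{FN}.

\begin{assumption}
The matrices $Q,R,\Sigma$ are positive definite, and a gain $K_1\in\cS$ is given.
\end{assumption}

\begin{assumption}
A gradient, a Hessian-vector product, and a basic operation on vectors in $\mathbb{R}^d$ (including drawing a random vector) each take time at most $T_{\rm grad}$.
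\end{assumption}

\section{Properties of $f(K)$ and Its Sublevel Sets}

Fix $\varrho\geq f(K_1)$. Let $\cS_\varrho=\{K\in\cS:f(K)\leq\varrho\}$, and let $\cS_0$ be the connected component of $\cS_\varrho$ that contains $K_1$. Since $X\succeq0$, we have
\begin{equation}\label{eq:Xbound}
\Vert X\Vert\leq{\rm Tr}(X)\leq\varrho/\lambda_1(\Sigma)\qquad\text{on }\cS_\varrho .
\end{equation}

\begin{lemma}\label{lem:closed}
The sets $\cS_\varrho$ and $\cS_0$ are closed in $\mathbb{R}^{m\times r}$.
\end{lemma}
\begin{proof}
Let a sequence in $\cS_\varrho$ converge to $K$. By \eqref{eq:Xbound}, a subsequence of its Lyapunov solutions converges to some $X\succeq0$, which satisfies \eqref{eq:lyap} at $K$ and has ${\rm Tr}(X\Sigma)\leq\varrho$. If $A_Kv=\lambda v$ with $v\neq0$, then $2\Re(\lambda)\,v^*Xv=-v^*Wv<0$, so $\Re(\lambda)<0$. Hence $K\in\cS_\varrho$. Finally, components of a closed set are closed.
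\end{proof}

\begin{definition}
A pair of positive numbers $(L_1,L_2)$ is admissible if, whenever $[K,K']\subseteq\cS_0$,
\[
\Vert\nabla^2f(K)\Vert\leq L_1,\qquad \Vert\nabla^2f(K)-\nabla^2f(K')\Vert\leq L_2\Vert K-K'\Vert_F .
\]
\end{definition}

These are the two properties for which $L_1$ and $L_2$ are introduced in \cite[Section 5.3]{FN}. The next theorem provides explicit values.

\begin{theorem}[Lipschitz Hessian]\label{thm:hessian}
Define
\[
a=\frac{2\Vert B\Vert\Vert C\Vert\varrho}{\lambda_1(Q)\lambda_1(\Sigma)},\qquad
\theta=\Vert C\Vert\sqrt{\frac{\Vert R\Vert}{\lambda_1(Q)}},\qquad
\ell_1=2\varrho(a^2+a\theta+\theta^2),\qquad \ell_2=3a\ell_1 .
\]
If $[K,K']\subseteq\cS_\varrho$, then
\[
\Vert\nabla^2f(K)\Vert\leq\ell_1,\qquad \Vert\nabla^2f(K)-\nabla^2f(K')\Vert\leq\ell_2\Vert K-K'\Vert .
\]
In particular, all positive $L_1\geq\ell_1$ and $L_2\geq\ell_2$ form an admissible pair.
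\end{theorem}
\begin{proof}
See Section \ref{app:hessian}.
\end{proof}

\begin{remark}\label{rem:constants}
The constant $M$ of \cite[Theorem 3]{FN} satisfies $\ell_2\leq M$ when $\Vert C\Vert\geq1/2$, and $\ell_2\leq\frac32M$ always (Section \ref{app:constants}). Some correction for small $\Vert C\Vert$ is necessary, because the printed $M$ can then fail to be a Lipschitz constant (Example \ref{ex}).
\end{remark}

\section{Accelerated Optimization of OLQR Problem}

Section \ref{sec:rec} studies the recurrence, Section \ref{sec:descent} transfers descent from the quadratic model to $f$, and Section \ref{sec:main} combines the two. We fix an admissible pair and an accuracy $0<\epsilon\leq L_1^2/L_2$. The shift $\alpha$ and the radius $\tau$ are
\begin{equation}\label{eq:param}
\alpha=\sqrt{L_2\epsilon},\qquad\tau=\frac{\alpha}{2L_2},\qquad\text{so that}\qquad
\alpha\leq L_1,\quad L_2\tau=\frac{\alpha}{2},\quad\alpha\tau=\frac{\epsilon}{2}.
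\end{equation}

\subsection{Heavy-ball Recurrence without Friction}\label{sec:rec}

Let $G\preceq2L_1I$ be symmetric, possibly indefinite, and let $N\geq1$ be an integer. For $b\in\mathbb{R}^d$ define $s_k=s_k(b)$ by
\begin{equation}\label{eq:rec}
s_0=0,\qquad s_1=-\frac{b}{L_1},\qquad s_{k+1}-2s_k+s_{k-1}=-\frac{2}{L_1}(b+Gs_k).
\end{equation}
With the convention $s_{-k}=s_k$, the recurrence holds for every integer $k$. Define the average
\[
\bar s=\bar s(b)=\frac{1}{N^2}\sum_{|k|<N}(N-|k|)\,s_k ,
\]
whose weights, those of the Fej\'er kernel, sum to one.

Recall the Chebyshev polynomials $T_0=1$, $T_1=z$, $T_{k+1}=2zT_k-T_{k-1}$. They satisfy $|T_k|\leq1=T_k(1)$ on $[-1,1]$. On $[1,\infty)$ they are nondecreasing and convex, and $T_k(z)\geq\frac12(z+\sqrt{z^2-1})^k$.

\begin{lemma}\label{lem:rec}
The sequence \eqref{eq:rec} has the following properties.
\begin{enumerate}
\item[(a)] Every $u$ in the convex hull of $s_0,\dots,s_N$ satisfies $\ip bu\leq0$ and $\ip bu+\frac12\ip u{Gu}\leq0$.
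\item[(b)] $b+G\bar s=-L_1s_N/N^2$.
\item[(c)] If $Gv=\lambda v$ and $\lambda\leq-\alpha/2$, then $|\ip{s_N}v|\geq\alpha^{-1}\big(2^{N\sqrt{\alpha/L_1}}-2\big)|\ip bv|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Comparing \eqref{eq:rec} with the Chebyshev recurrence gives $s_k=-p_k(G)b$, where $p_k$ is the polynomial
\[
p_k(\lambda)=\frac{1-T_k(1-\lambda/L_1)}{\lambda}.
\]

(a) The numerator lies in $[0,2]$ for $0\leq\lambda\leq2L_1$ and is nonpositive for $\lambda\leq0$. Hence $p_k(\lambda)\geq0$ and $\lambda p_k(\lambda)\leq2$ for all $\lambda\leq2L_1$. Both inequalities pass to a convex combination $p$ of the $p_k$. For $u=-p(G)b$, an orthonormal eigenbasis of $G$ with eigenvalues $\nu_i$ then gives
\[
\ip bu=-\sum_i b_i^2p(\nu_i)\leq0,\qquad
\ip bu+\tfrac12\ip u{Gu}=-\sum_i b_i^2p(\nu_i)\big(1-\tfrac12\nu_ip(\nu_i)\big)\leq0 .
\]

(b) Multiply the recurrence by $N-|k|$ and sum over $|k|<N$. The left side telescopes to $s_N-2s_0+s_{-N}=2s_N$, and the right side is $-2N^2(b+G\bar s)/L_1$.

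(c) We have $|\ip{s_N}v|=p_N(\lambda)|\ip bv|$. By convexity of $T_N$,
\[
p_N(\lambda)\geq p_N(-\alpha/2)=\frac2\alpha\Big(T_N\Big(1+\frac{\alpha}{2L_1}\Big)-1\Big)
\geq\frac1\alpha\Big(\big(1+\sqrt{\alpha/L_1}\big)^N-2\Big).
\]
Now use $1+y\geq2^y$ for $0\leq y\leq1$.
\end{proof}

\subsection{Descent within the Sublevel Set}\label{sec:descent}

\begin{lemma}\label{lem:descent}
Let $K\in\cS_0$, $g=\nabla f(K)$ and $G=\nabla^2f(K)+\alpha I$. Suppose that
\begin{equation}\label{eq:good}
\Vert u\Vert_F\leq\tau,\qquad\ip gu\leq0,\qquad\ip gu+\tfrac12\ip u{Gu}\leq\tfrac\alpha4\Vert u\Vert_F^2 .
\end{equation}
Then $[K,K+u]\subseteq\cS_0$ and $f(K+u)\leq f(K)-\frac\alpha6\Vert u\Vert_F^2$.
\end{lemma}
\begin{proof}
Assume $u\neq0$. For $t\in[0,1]$ we have $t\ip gu\leq t^2\ip gu$, so \eqref{eq:good} gives
\[
t\ip gu+\tfrac{t^2}{2}\ip u{\nabla^2f(K)u}\leq-\tfrac\alpha4\Vert tu\Vert_F^2 .
\]
In particular $f(K+tu)<f(K)$ for small $t>0$. By Lemma \ref{lem:closed}, there is therefore a largest $t\in(0,1]$ with $[K,K+tu]\subseteq\cS_0$. Taylor's formula on this segment yields
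\[
f(K+tu)\leq f(K)-\Big(\frac\alpha4-\frac{L_2\tau}{6}\Big)\Vert tu\Vert_F^2=f(K)-\frac\alpha6\Vert tu\Vert_F^2<\varrho .
\]
If $t<1$, the strict inequality would let us extend the segment within $\cS_0$. Hence $t=1$.
\end{proof}

\subsection{The Algorithm and Its Complexity}\label{sec:main}

\begin{algorithm}[H]
\caption{Frictionless Model Steps}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Given} : initial gain $K_1$, admissible pair $(L_1,L_2)$, accuracy $\epsilon$, length $N$
\State \textbf{Result} : $\hat K$
\State Set $K=K_1$, and define $\alpha,\tau$ by \eqref{eq:param}
\Loop
\State Let $g=\nabla f(K)$ and $G=\nabla^2f(K)+\alpha I$, and draw $w$ uniformly from $[-d^{-1/2},d^{-1/2}]^d$
\State Compute $s_1(b),\dots,s_N(b)$ by \eqref{eq:rec}, for $b=g$ and for $b=\alpha\tau w/4$
\If{all these vectors have norm at most $\tau$} \Return $\hat K=K+\bar s(g)$
\EndIf
\State Choose one of them, $s$, with $\Vert s\Vert_F>\tau$, and set $u=\tau s/\Vert s\Vert_F$
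\State Replace $u$ by $-u$ if $\ip gu>0$, and set $K\leftarrow K+u$
\EndLoop
\end{algorithmic}
\end{algorithm}

The matrix $G$ is only applied to vectors. One pass through the loop, which we call a round, therefore takes time $\mathcal{O}(NT_{\rm grad})$.

\begin{theorem}\label{thm:main}
Let $(L_1,L_2)$ be admissible, $0<\epsilon\leq L_1^2/L_2$, $\delta\in(0,1)$ and $\Delta_f\geq f(K_1)-\inf_{\cS_0}f$. Put $J=1+24\Delta_fL_2^{1/2}\epsilon^{-3/2}$.
\begin{enumerate}
\item If $N\geq2\sqrt{L_1/\alpha}$, then Algorithm \ref{alg} always stops within $J$ rounds. All its gains, including $\hat K$, lie in $\cS_0$, and
\[
\Vert\nabla f(\hat K)\Vert_F\leq\epsilon .
\]
\item If $N=\lceil\sqrt{L_1/\alpha}\,\log_2(6dJ/\delta)\rceil$, then in addition, with probability at least $1-\delta$,
\[
\lambda_1(\nabla^2f(\hat K))\geq-2L_2^{1/2}\epsilon^{1/2}.
\]
For this $N$ and $\epsilon\leq\Delta_f^{2/3}L_2^{1/3}$, the running time is
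\begin{equation}\label{eq:time}
\mathcal{O}\left(T_{\rm grad}\frac{\Delta_fL_1^{1/2}L_2^{1/4}}{\epsilon^{7/4}}\log\left(\frac{mr\sqrt{L_1\Delta_f}}{\delta\epsilon}\right)\right).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Consider a round that starts at $K\in\cS_0$. Then $G\preceq2L_1I$, so Lemma \ref{lem:rec} applies.

\textit{Number of rounds.} Suppose that the round does not return. As $s_0=0$, the vector $u=\tau s/\Vert s\Vert_F$ is covered by Lemma \ref{lem:rec}(a). If $s$ comes from $b=g$, this gives \eqref{eq:good}, and no sign change occurs. If $s$ comes from $b=\alpha\tau w/4$, then $\Vert w\Vert_F\leq1$ gives $\frac12\ip u{Gu}\leq-\ip bu\leq\alpha\tau^2/4$, so \eqref{eq:good} holds after the choice of sign. By Lemma \ref{lem:descent}, the next gain lies in $\cS_0$, and $f$ decreases by at least $\alpha\tau^2/6=\epsilon^{3/2}/(24L_2^{1/2})$. Hence there are at most $J$ rounds.

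\textit{Gradient.} In the last round, $\bar s=\bar s(g)$ is an average of vectors of norm at most $\tau$, and it satisfies \eqref{eq:good} by Lemma \ref{lem:rec}(a). Thus $[K,\hat K]\subseteq\cS_0$. Taylor's formula and Lemma \ref{lem:rec}(b) give
\[
\Vert\nabla f(\hat K)\Vert_F\leq\Vert g+G\bar s\Vert_F+\alpha\tau+\frac{L_2\tau^2}{2}
\leq\frac{L_1\tau}{N^2}+\frac54\alpha\tau\leq\frac32\alpha\tau<\epsilon .
\]

\textit{Curvature.} Let $N$ be as in part 2. Part 1 applies because $\log_26>2$. Call a round bad if it returns although $\lambda_1(G)<-\alpha/2$. Condition on the earlier rounds, and fix a unit eigenvector $v$ for $\lambda_1(G)$. In a bad round, Lemma \ref{lem:rec}(c) gives
\[
\tau\geq\frac1\alpha\Big(\frac{6dJ}{\delta}-2\Big)\frac{\alpha\tau}{4}|\ip wv|,
\qquad\text{hence}\qquad|\ip wv|\leq\frac{\delta}{dJ}.
\]
Some coordinate of $v$ satisfies $|v_i|\geq d^{-1/2}$. Given the coordinates of $w$ other than $w_i$, the variable $\ip wv$ is uniform on an interval of length at least $2/d$. So each round is bad with probability at most $\delta/J$, and with probability at least $1-\delta$ no round is bad. In that event, the last round has
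\[
\lambda_1(\nabla^2f(\hat K))\geq\lambda_1(G)-\alpha-L_2\tau\geq-2\alpha .
\]

\textit{Time.} The total is $\mathcal{O}(JNT_{\rm grad})$. If $\epsilon\leq\Delta_f^{2/3}L_2^{1/3}$, then $J\leq25\Delta_fL_2^{1/2}\epsilon^{-3/2}\leq25\Delta_fL_1\epsilon^{-2}$. Using the first bound outside the logarithm and the second inside it gives \eqref{eq:time}.
\end{proof}

\section{Accelerated Optimization of SLQR Problem}

For $C=I$, the cost has a minimizer $K^*$, and on each sublevel set there is $\mu>0$ such that
\begin{equation}\label{eq:PL}
\Vert\nabla f(K)\Vert_F^2\geq2\mu\,(f(K)-f(K^*));
\end{equation}
see \cite{FP}. This PL inequality is used only in the present section.

\begin{corollary}\label{cor:slqr}
Let $(L_1,L_2)$ be admissible, let \eqref{eq:PL} hold on $\cS_0$ with $0<\mu\leq L_1$, and put $\kappa=L_1/\mu$. For $j=0,1,\dots$, call Algorithm \ref{alg} with the pair $(L_1,2^jL_2)$, accuracy $\epsilon_j=2^{-j}\mu^2/L_2$ and $N=\lceil2\sqrt\kappa\rceil$. Start the first call at $K_1$ and each later call at the preceding output. Then the outputs satisfy
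\[
\Vert\nabla f(\hat K_j)\Vert_F\leq\epsilon_j,\qquad f(\hat K_j)-f(K^*)\leq\epsilon_j^2/(2\mu),
\]
and every call after the first takes at most $49$ rounds, hence time $\mathcal{O}(\sqrt\kappa\,T_{\rm grad})$.
\end{corollary}
\begin{proof}
Each pair is admissible and each call has $\alpha=\mu$, so part 1 of Theorem \ref{thm:main} and \eqref{eq:PL} give both inequalities. For $j\geq1$ we may thus take $\Delta_f=\epsilon_{j-1}^2/(2\mu)=2\epsilon_j^2/\mu$, and then $J=1+24\Delta_f\alpha/\epsilon_j^2=49$.
\end{proof}

After $k$ operations, the gradient and the cost gap of the latest output are therefore bounded by a problem-dependent multiple of $\exp(-ck/\sqrt\kappa)$, with an absolute constant $c>0$.

\section{Numerical Example}

The following example explains why Theorem \ref{thm:main} is stated for admissible constants rather than for the expressions $L_1(\varrho)$ and $L_2(\varrho)=M$ printed in \cite{FN}.

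\begin{example}\label{ex}
Let $n=m=r=1$, $A=-1$ and $B=Q=R=\Sigma=1$, so that
\[
f(K)=\frac{1}{1+CK}+\frac{CK-1}{2},\qquad CK>-1 .
\]
\end{example}

For $C=0.01$, $K=-10$ and $\varrho=f(K)=101/180$, we have $|f'''(K)|=6C^3/0.9^4>9.1\cdot10^{-6}$, whereas \eqref{eq:M} below gives $M<8.8\cdot10^{-6}$. Since $f'(K)<0$, a short segment to the right of $K$ lies in $\cS_\varrho$, and $f''$ is not $M$-Lipschitz on it. For $C=1$, $K=0$ and $\varrho=1/2$, we have $f''(0)=2$, whereas $L_1(\varrho)=(5+\sqrt5)/4<2$. Theorem \ref{thm:hessian} gives $\ell_2\approx12.8\cdot10^{-6}$ in the first case and $\ell_1=3$ in the second.

\section{Conclusion}

The accelerated second-order guarantee for the OLQR problem follows from three properties of one linear recurrence. The control structure enters only through Lemma \ref{lem:closed} and Theorem \ref{thm:hessian}. The argument therefore applies to any smooth cost that is bounded below and has a closed sublevel set with an admissible pair, for example the LQR cost restricted to a linear subspace of gains. Two questions remain. Is there an equally short proof when $L_1$ and $L_2$ are unknown? How much noise in the gradients and Hessian-vector products can the recurrence tolerate?

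\section{Appendix}

\subsection{Proof of Theorem \ref{thm:hessian}}\label{app:hessian}

\begin{proof}
Fix $K\in\cS_\varrho$ and directions $E_1,E_2,E_3$ with $\Vert E_i\Vert\leq1$, and put $D_i=BE_iC$. For $P\subseteq\{1,2,3\}$, let $X_P$ and $W_P$ be the mixed derivatives of $X$ and $W$ at $K$ in the directions $E_i$, $i\in P$. Since $A_K$ is affine in $K$, differentiating \eqref{eq:lyap} gives
\[
A_K\T X_P+X_PA_K+V_P=0,\qquad V_P=W_P-\sum_{i\in P}\big(D_i\T X_{P\setminus\{i\}}+X_{P\setminus\{i\}}D_i\big).
\]
Thus $X_P=\int_0^\infty e^{A_K\T t}V_Pe^{A_Kt}\,{\rm d}t$, and $\pm V_P\preceq cW$ implies $\pm X_P\preceq cX$.

We bound the two parts of $V_P$ by multiples of $W$. For $z\in\mathbb{R}^n$ we have $\Vert R^{1/2}E_iCz\Vert\leq\theta\Vert Q^{1/2}z\Vert$, and so
\[
|z\T W_{\{i\}}z|\leq2\theta\Vert Q^{1/2}z\Vert\Vert R^{1/2}KCz\Vert\leq\theta\,z\T Wz,\qquad
|z\T W_{\{i,j\}}z|\leq2\theta^2z\T Wz,\qquad W_{\{1,2,3\}}=0 .
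\]
Moreover, if $\pm Z\preceq cX$, then \eqref{eq:Xbound} gives $\pm(D_i\T Z+ZD_i)\preceq ca\lambda_1(Q)I\preceq caW$. Induction on $|P|$ now shows that $\pm X_P\preceq c_{|P|}X$, where
\[
c_0=1,\qquad c_1=\theta+ac_0,\qquad c_2=2\theta^2+2ac_1,\qquad c_3=3ac_2 .
\]
Taking the trace against $\Sigma$, we obtain
\[
|\nabla^2f(K)[E_1,E_2]|\leq c_2\varrho=\ell_1,\qquad|\nabla^3f(K)[E_1,E_2,E_3]|\leq c_3\varrho=\ell_2 .
\]
As $\Vert E\Vert\leq\Vert E\Vert_F$, the first inequality bounds the Hessian. Integrating the second along $[K,K']$ gives the Lipschitz estimate.
\end{proof}

\subsection{Proof of Remark \ref{rem:constants}}\label{app:constants}

This comparison is not needed for the theorems above. Let $B\neq0$, $\chi=\varrho/\lambda_1(\Sigma)$ and $\zeta=2\Vert B\Vert\chi/\lambda_1(R)+\Vert A\Vert/\Vert B\Vert$. At level $\varrho$, the constants of \cite[Theorem 3]{FN} are $\kappa_1=\kappa_2=a+2\theta^2\zeta$, $\kappa_3=\kappa_4=2a\kappa_1+2\theta^2$ and
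\begin{equation}\label{eq:M}
M=6\varrho a\big(a^2+(2\theta\zeta)\,a\theta+\theta^2\big).
\end{equation}
Since $\ell_2=6\varrho a(a^2+a\theta+\theta^2)$, we have $\ell_2\leq\frac32M$ always, and $\ell_2\leq M$ if $2\theta\zeta\geq1$. Completing the square in \eqref{eq:lyap} gives $Q\preceq XBR^{-1}B\T X-A\T X-XA$. Hence
\[
\lambda_1(Q)\leq\Vert B\Vert^2\chi^2/\lambda_1(R)+2\Vert A\Vert\chi\leq\lambda_1(R)\zeta^2,
\]
so $\theta\zeta\geq\Vert C\Vert$, which proves the remark.

For a normalized output, $\Vert C\Vert=1$, the other printed constant satisfies $L_1(\varrho)\geq2\varrho(\theta^2+a^2/2)\geq\ell_1/3$. In that case $(3L_1(\varrho),L_2(\varrho))$ is admissible, and Theorem \ref{thm:main} gives the bounds of \cite[Theorem 9]{FN} with the printed expressions as well.

\end{document}
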